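\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic,algorithm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spn}{\operatorname{span}}
\allowdisplaybreaks

\begin{document}
\title{\textbf{The convergence rate of inertial randomized Kaczmarz algorithms with a sliding window}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the inertial randomized Kaczmarz algorithm that draws one new equation per step and projects onto the last $m$ equations drawn. For $m=2$ this is the multi-step inertial algorithm of He, Wang and Dong, and for general $m$ it is the affine projection algorithm. For every consistent system, every i.i.d.\ sampling rule and every $m$, we determine its mean-square rate up to absolute constants, except in the regime where a fixed fraction of the error is already removed every $m$ steps. The rate is a Poincar\'e constant that does not involve the order of the rows. It follows that, per row and up to an absolute constant, the algorithm is never slower than the block Kaczmarz method with block size $m$. It can be much faster. With Gaussian sampling it converges as if the $m-1$ largest singular values had been removed exactly, up to a factor $\ln m$, and on coherent systems its rate can exceed that of every block size $s\le m$ by a factor of order $m/\ln m$. The main tool is an Efron--Stein inequality that remains valid when a permutation-invariant projection is applied after each coordinate is resampled.
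\end{abstract}

\noindent{\bf Keywords:} Randomized Kaczmarz algorithm, multi-step inertia, affine projection algorithm, block Kaczmarz method, coherent linear systems, Efron--Stein inequality.

\section{Introduction}

Consider a consistent system of linear equations
\begin{equation}\label{sys}
Ax=b,\qquad A\in\R^{I\times J},\quad b\in\R^I.
\end{equation}
Let $V$ be the row space of $A$, let $r\ge1$ be its dimension, and let $x^\dag\in V$ be the minimum norm solution. Given i.i.d.\ random vectors $\xi_1,\xi_2,\ldots\in\R^I$, put
\[
a_k=A^\top\xi_k,\qquad \beta_k=\langle \xi_k,b\rangle,\qquad H_k=\{x\mid \langle a_k,x\rangle=\beta_k\}.
\]
If $\xi_k$ is a random coordinate vector, then $a_k$ is a random row of $A$. If $\xi_k$ is standard Gaussian, we speak of \emph{Gaussian sampling}. In all cases we call $a_k$ a row.

The randomized Kaczmarz algorithm \cite{SV} projects $x^{k-1}$ onto $H_k$. It is slow when the rows are coherent, and more generally when a few singular values carry most of $\|A\|_F^2$. The usual remedy is to project onto several hyperplanes at once.

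\begin{algorithm}[h]\caption{Block Kaczmarz method with block size $s$}
\begin{algorithmic}
\STATE \textbf{Input:} $A$, $b$ and $z^0\in V$.
\STATE For $j=1,2,\ldots$, let $z^j$ be the projection of $z^{j-1}$ onto $H_{(j-1)s+1}\cap\cdots\cap H_{js}$.
\end{algorithmic}
\end{algorithm}

\noindent
The two-subspace method of Needell and Ward \cite{NW} is the case $s=2$, with the two rows conditioned to be distinct. Let $Q(a_1,\ldots,a_s)$ be the orthogonal projection of $V$ onto $V\cap\{a_1,\ldots,a_s\}^\perp$, and let $\mu_s$ be the smallest eigenvalue of $\Id-\E\, Q(a_1,\ldots,a_s)$ on $V$. Since different blocks are independent, this number determines the speed of Algorithm 1.

\begin{theorem}{\rm\cite{GR}}\label{thblock}
Algorithm {\rm1} satisfies $\E\|z^j-x^\dag\|^2\le(1-\mu_s)^j\|z^0-x^\dag\|^2$. If $z^0-x^\dag$ is an eigenvector for $\mu_s$, then $\E[z^j-x^\dag]=(1-\mu_s)^j(z^0-x^\dag)$, and hence $\E\|z^j-x^\dag\|^2\ge(1-\mu_s)^{2j}\|z^0-x^\dag\|^2$.
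\end{theorem}

\noindent
Thus the block method has a rate per row of order $\mu_s/s$, as long as $\mu_s$ is not close to $1$. Much is known about $\mu_s$ and its regularized version; see \cite{DR,DNRY,GHL}. For Gaussian sampling and a wide range of $s$, Derezi\'nski and Rebrova \cite{DR} proved that
\begin{equation}\label{DRbound}
\frac{\mu_s}{s}\gtrsim\frac{\sigma_{\min}^2(A)}{{\rm Err}(A,s-1)},
\end{equation}
where ${\rm Err}(A,s-1)$ is the expected squared Frobenius error of the randomized SVD with $s-1$ samples.

He, Wang and Dong \cite{HWD} proposed a different remedy. Before projecting onto $H_k$, their multi-step inertial algorithm moves along the previous row by the amount that minimizes the resulting error. Su, Han, Zeng and Xie \cite{SHZX} showed that this amounts to projecting onto $H_{k-1}\cap H_k$, and related it to the oblique projection method of \cite{LWBL}. So the pairs of rows overlap, whereas those of the two-subspace method do not. The experiments in \cite{HWD} favour the overlapping pairs. The theoretical comparison there is between two upper bounds. Both bounds measure the benefit of inertia by the least coherent pair of rows, so one orthogonal pair removes almost all of it.

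If optimal inertia is applied along the last $m-1$ rows, then $x^k$ is the projection of $x^{k-1}$ onto the \emph{window}
\[
H_{k-m+1}\cap\cdots\cap H_k .
\]
In adaptive filtering this iteration is known as the affine projection algorithm \cite{OU}. Its standard mean-square analyses \cite{SB,SS} use a special model for the rows, or treat the error as independent of the current window. In fact $x^{k-1}$ depends on $m-1$ of the $m$ rows in that window, and this dependence is the main difficulty. Passing to every $m$th iterate does not remove it. The squared error decreases by the sum of the squared step lengths, and comparing this sum with the total displacement by the Cauchy--Schwarz inequality loses a factor $m$. For general cyclic products of projections, losses polynomial in $m$ do occur \cite{SY}; see \cite{GM} for Gibbs samplers. To our knowledge, it has not been known whether a sliding window always keeps pace with a block, or whether it can gain more than a constant factor.

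This paper makes three contributions. The first is the rate itself. Define
\begin{equation}\label{gamma}
\gamma_m=\inf_f\ \frac{\frac1m\sum_{i=1}^m\E\|f-E_if\|^2}{\E\|f\|^2},
\end{equation}
where $f=f(a_1,\ldots,a_m)\in V$ ranges over the nonzero square integrable functions orthogonal to each of their arguments, and $E_i$ is expectation over $a_i$ alone. (If there is no such $f$, set $\gamma_m=\infty$.) Theorem \ref{thmain} shows that the rate per row is at least a constant times $\min\{\gamma_m,1/m\}$, and that it is at most a constant times $\gamma_m$ when $m\gamma_m$ is small.

The second is the comparison with blocks. Theorem \ref{thcomp} shows that $\gamma_m$ is nondecreasing in $m$ and that $\gamma_m\ge\mu_s/s$ for all $s\le m$. Hence every lower bound on $\mu_m$ carries over to the sliding window, with no assumption on $A$ or on the sampling law. The same holds with relaxation and regularization (Theorem \ref{threg}).

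The third is a rate that blocks cannot attain. For Gaussian sampling, Theorem \ref{thgauss} replaces the randomized SVD error in \eqref{DRbound} by the error $\sum_{i\ge m}\sigma_i^2(A)$ of the \emph{best} approximation of rank $m-1$, at the price of a factor $\ln m$.

Section 2 collects notation and two auxiliary lemmas. Section 3 states the algorithm and proves the general results. Section 4 treats Gaussian sampling. Section 5 gives coherent systems on which the window is faster than the block by a factor of order $m/\ln m$.

\section{Preliminaries}

Throughout, \eqref{sys} is consistent, $x^0\in V$, and the $\xi_k$ are i.i.d. We write $\nu$ for the law of $a_k$ and $e^k=x^k-x^\dag$ for the error. The group $S_n$ of permutations of $[n]=\{1,\ldots,n\}$ is regarded as a subgroup of $S_m$ for $n\le m$.

The main estimate will be applied in several function spaces, so we formulate it abstractly. A \emph{symmetric system} consists of a real Hilbert space $\cL$ with an orthogonal action of $S_m$, a closed invariant subspace $\cH$, and commuting orthogonal projections $\Delta_1,\ldots,\Delta_m$ on $\cL$ such that
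\begin{enumerate}
\item[(S1)] $\sigma\Delta_i\sigma^{-1}=\Delta_{\sigma(i)}$ for all $\sigma\in S_m$ and $i\in[m]$;
\item[(S2)] if $\Delta_if=\Delta_jf=0$, then $f$ is fixed by the transposition $(i\,j)$.
\end{enumerate}
The subspace $\cH$ need not be invariant under the $\Delta_i$. We use the following notation.
\begin{enumerate}
\item[$\bullet$] $N_i$ is the compression of $\Delta_i$ to $\cH$, so that $0\preceq N_i\preceq\Id$.
\item[$\bullet$] $B_i=\Id-N_i$, and $M=B_1B_2\cdots B_m$ is the \emph{sweep}.
\item[$\bullet$] $D_n=N_1+\cdots+N_n$, with $D_0=0$.
\item[$\bullet$] $\Pi_n$ is the orthogonal projection onto the $S_n$-invariant vectors, with $\Pi_0=\Pi_1=\Id$. It commutes with $D_n$, and with $N_i$ for $i>n$.
\item[$\bullet$] $E=\prod_{i=1}^m(\Id-\Delta_i)$. By (S2), its range consists of $S_m$-invariant vectors.
\item[$\bullet$] $\cE(f)=\sum_{i=1}^m\|\Delta_if\|^2$, and $\Gamma=\inf\{\cE(f)\mid f\in\cH,\ \|f\|=1\}$.
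\end{enumerate}

The basic example is
\begin{equation}\label{basic}
\cL=L^2(\nu^m;V),\qquad \Delta_i=\Id-E_i,\qquad \cH=\{f\mid Qf=f\},
\end{equation}
where $Q=Q(a_1,\ldots,a_m)$ acts pointwise and $S_m$ permutes the arguments. Here $E$ is the expectation, $B_if=QE_if$, and $\Gamma=m\gamma_m$.

For $n\le m$ and $U\subseteq[n]$ put $f^U=\prod_{i\in U}\Delta_i\prod_{i\in[n]\setminus U}(\Id-\Delta_i)f$. These are the orthogonal components of the Hoeffding decomposition of $f$, and $\sum_{i\le n}\|\Delta_if\|^2=\sum_U|U|\,\|f^U\|^2$. For $n=m$ this gives the Efron--Stein inequality \cite{ES}
\begin{equation}\label{ES}
\|f-Ef\|^2\le\cE(f).
\end{equation}

\begin{lemma}\label{lesym}
Let $1\le n\le m$ and let $q\in\cH$ be $S_n$-invariant.
\begin{enumerate}
\item[\rm(i)] If $g\in\cH$ is $S_n$-invariant, then $\langle q,N_ng\rangle=\frac1n\langle q,D_ng\rangle$.
\item[\rm(ii)] For every $y\in\cH$, $\langle q,N_ny\rangle^2\le\frac1n\|q\|^2\langle y,D_ny\rangle$.
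\item[\rm(iii)] If $h\in\cH$ and $\Pi_nh=0$, then $\langle h,D_nh\rangle\ge\|h\|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By (S1), $\langle q,N_ig\rangle$ is the same for all $i\le n$.

(ii) We have $\langle q,N_ny\rangle=\sum_{U\ni n}\langle q^U,y^U\rangle$. The norm $\|q^U\|$ depends only on $|U|$, so
\[
\sum_{U\ni n}\frac{\|q^U\|^2}{|U|}=\frac1n\sum_{i\le n}\sum_{U\ni i}\frac{\|q^U\|^2}{|U|}\le\frac{\|q\|^2}{n}.
\]
Now apply the Cauchy--Schwarz inequality with weights $|U|$.

(iii) By (S2) and (S1), $h^\emptyset=\Pi_nh^\emptyset=(\Pi_nh)^\emptyset=0$.
\end{proof}

The next lemma is a version of Gao's union bound \cite{Gao}.

\begin{lemma}\label{leunion}
For $f\in\cH$, $\langle f,f-Mf\rangle\le2\cE(f)$ and $\|f-Mf\|^2\le4\cE(f)$.
\end{lemma}
\begin{proof}
Put $f_m=f$, $f_{n-1}=B_nf_n$ and $\theta=\langle f,f-Mf\rangle=\sum_n\langle f,N_nf_n\rangle$. Since $N_n\preceq\Id-B_n^2$,
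\[
0\le\sum_n\langle f_n,N_nf_n\rangle\le\|f\|^2-\|Mf\|^2=2\theta-\|f-Mf\|^2 .
\]
Hence $\|f-Mf\|^2\le2\theta$, and $\theta^2\le 2\theta\,\cE(f)$ by the Cauchy--Schwarz inequality.
\end{proof}

\section{Inertial randomized Kaczmarz algorithm with a sliding window}

In this section we determine the rate of the following algorithm.

\begin{algorithm}[h]\caption{Inertial randomized Kaczmarz algorithm with window $m$}
\begin{algorithmic}
\STATE \textbf{Input:} $A$, $b$ and $m\ge1$.
\STATE \textbf{Step 0:} Choose $x^0\in V$ and set $k=1$.
\STATE \textbf{Step 1:} Draw $(a_k,\beta_k)$. Let $d_k$ be the component of $a_k$ orthogonal to
\[W_k=\spn\{a_j\mid \max\{1,k-m+1\}\le j<k\}.\]
\STATE \textbf{Step 2:} If $d_k=0$, set $x^k=x^{k-1}$. Otherwise set
\[x^k=x^{k-1}-\frac{\langle a_k,x^{k-1}\rangle-\beta_k}{\|d_k\|^2}\,d_k.\]
\STATE \textbf{Step 3:} Increase $k$ by one and go to Step 1.
\end{algorithmic}
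\end{algorithm}

\begin{remark}
(i) By induction, $x^k$ is the projection of $x^{k-1}$ onto the intersection of the last $\min\{k,m\}$ hyperplanes. In particular, $\|e^k\|$ is nonincreasing. If an orthogonal factorization of the window is updated, a step costs $O(mJ)$ operations. This is also the order of the cost per row of Algorithm 1 with $s=m$.

(ii) The algorithm is inertial with optimal parameters. Indeed, $x^k=P_{H_k}(x^{k-1}+w)$ for some $w\in W_k$. All points of this form lie in $x^{k-1}+W_k+\R a_k$, and $x^k$ is the point of that affine space closest to $x^\dag$.

(iii) Let $m=2$ and draw the rows of $A$ with probabilities proportional to their squared norms. A repeated row gives an idle step, and deleting these steps yields Algorithm 4 of \cite{HWD}.
\end{remark}

We store the window in $m$ slots. The rows $a_1,\ldots,a_m$ go into slots $m,\ldots,1$, and each later row overwrites the oldest one. For $k\ge m$ the tuple $\mathbf s^k$ of stored rows has law $\nu^m$. Define functions $F_k$ and $X_k$ on $V^m$ by
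\[
F_k(\mathbf s^k)=\E[e^k\mid \mathbf s^k],\qquad X_k(\mathbf s^k)=\E[e^k(e^k)^\top\mid \mathbf s^k].
\]
For $X_k$ we use the symmetric system
\begin{equation}\label{second}
\cL=L^2(\nu^m;{\rm End}\,V),\qquad \Delta_i=\Id-E_i,\qquad \cH=\{X\mid QXQ=X\},
\end{equation}
with the Frobenius inner product. Every column of such an $X$ is admissible in \eqref{gamma}, so this system has $\Gamma\ge m\gamma_m$.

\begin{lemma}\label{lerec}
We have $F_m=Qe^0$ and $X_m=Qe^0(e^0)^\top Q$. If step $k>m$ overwrites slot $i$, then $F_k=B_iF_{k-1}$ and $X_k=B_iX_{k-1}$, in the systems \eqref{basic} and \eqref{second} respectively. Consequently $F_{(j+1)m}=M^jF_m$ and $X_{(j+1)m}=M^jX_m$.
\end{lemma}
\begin{proof}
The first $m$ projections are nested, so $e^m=Q(\mathbf s^m)e^0$. For $k>m$ we have $e^k=Q(\mathbf s^k)e^{k-1}$. The new row is independent of $(e^{k-1},\mathbf s^{k-1})$. Therefore $\E[e^{k-1}\mid \mathbf s^k]=(E_iF_{k-1})(\mathbf s^k)$, and likewise for the second moment. This gives $F_k=QE_iF_{k-1}$ and $X_k=Q(E_iX_{k-1})Q$.
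\end{proof}

It remains to estimate the sweep $M$. The idea is to track the dependence of a function on the $n$ slots that have not yet been overwritten. A permutation of these slots commutes with all earlier steps, so the symmetric and nonsymmetric parts evolve separately. We measure the dependence of the symmetric part by the bounded operator
\[
\varphi_n=tD_n(\Id+tD_n)^{-1},\qquad t=\tfrac1{10}.
\]
The next lemma, which is the core of the proof, shows that this dependence cannot be removed without a comparable loss of norm.

\begin{lemma}\label{lestep}
In any symmetric system, let $1\le n\le m$, $f\in\cH$, $g=\Pi_nf$ and $h=f-g$. Then
\[
\langle g,\varphi_ng\rangle+\tfrac1{44}\|h\|^2\le\langle B_nf,\varphi_{n-1}B_nf\rangle+21\big(\|f\|^2-\|B_nf\|^2\big).
\]
\end{lemma}
\begin{proof}
Write $N=N_n$, $B=B_n$, $D=D_n$, $\varphi=\varphi_n$, and
\[
R=\Id-\varphi_n=(\Id+tD_n)^{-1},\qquad R'=\Id-\varphi_{n-1}=(\Id+tD_{n-1})^{-1}.
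\]
Put $|y|_N=\|N^{1/2}y\|\le\|y\|$ and
\[
\ell=|f|_N^2,\qquad L=\|f\|^2-\|Bf\|^2\ge\ell,\qquad G=\langle h,\varphi h\rangle .
\]
Since $D$ commutes with $\Pi_n$, we have $\langle f,\varphi f\rangle=\langle g,\varphi g\rangle+G$. By Lemma \ref{lesym}(iii), $D\succeq\Id$ on $\cH\cap\ker\Pi_n$, so $G\ge\|h\|^2/11$. It therefore suffices to prove
\begin{equation}\label{goal}
\langle f,\varphi f\rangle-\langle Bf,\varphi_{n-1}Bf\rangle\le 21L+\tfrac34G .
\end{equation}

We first show that
\begin{equation}\label{filter}
|\varphi f|_N\le\sqrt\ell+\kappa\sqrt G,\qquad \kappa=\sqrt{17}/2 .
\end{equation}
Let $\alpha=|\varphi g|_N$ and $q=\varphi^2g$. The vectors $g$, $\varphi g$ and $q$ are $S_n$-invariant. Lemma \ref{lesym}(i) gives
\[
\alpha^2=\tfrac1n\langle g,\varphi^2Dg\rangle=\langle q,Ng\rangle,\qquad |q|_N^2=\tfrac1n\langle g,\varphi^4Dg\rangle\le\alpha^2 .
\]
Since $\varphi^2\preceq tD/4$, we also have $\|q\|^2\le tn\alpha^2/4$. Put
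\[
\eta_1=\|\varphi h\|,\qquad \eta_2^2=t\langle Rh,DRh\rangle=\langle h,\varphi Rh\rangle,
\]
so that $\eta_1^2+\eta_2^2=G$. Substitute $g=f-\varphi h-Rh$ into $\alpha^2=\langle q,Ng\rangle$. We bound the first two terms by the Cauchy--Schwarz inequality for $|\cdot|_N$ and the third by Lemma \ref{lesym}(ii). This yields
\[
\alpha^2\le\alpha\sqrt\ell+\alpha\eta_1+\tfrac12\alpha\eta_2 .
\]
Hence $|\varphi f|_N\le\alpha+\eta_1\le\sqrt\ell+2\eta_1+\frac12\eta_2$, and \eqref{filter} follows.

Next put
\[
u=N^{1/2}f,\qquad z=N^{1/2}\varphi f,\qquad p=N^{1/2}Rf=u-z,\qquad T=N^{1/2}R'N^{1/2}.
\]
Then $0\preceq T\preceq\Id$. The resolvent identity $R'=R+tR'NR$ gives
\[
N^{1/2}R'f=(\Id+tT)p,\qquad \langle f,(R'-R)f\rangle=t\langle(\Id+tT)p,p\rangle .
\]
Expanding $Bf=f-Nf$, we obtain
\begin{align*}
\langle Bf,R'Bf\rangle-\langle f,Rf\rangle
&=t\|p\|^2-2\langle u,p\rangle+\langle tp-u,T(tp-u)\rangle\\
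&\le t\|p\|^2-2\langle u,p\rangle+\|tp-u\|^2\\
&=-(1+t-t^2)\ell+2(1-t^2)\langle u,z\rangle+t(1+t)\|z\|^2\\
&\le-\ell+2\sqrt\ell\,\|z\|+0.11\|z\|^2 .
\end{align*}
By \eqref{filter}, the last expression is at most
\[
1.11\,\ell+2.22\,\kappa\sqrt{\ell G}+0.4675\,G\le20\,\ell+\tfrac34G,
\]
where we used $2.22\,\kappa\sqrt{\ell G}\le18.6\,\ell+0.2825\,G$. The left side of \eqref{goal} equals $L+\langle Bf,R'Bf\rangle-\langle f,Rf\rangle$, so \eqref{goal} holds.
\end{proof}

\begin{lemma}\label{lesweep}
Let $c_0=1/924$. In any symmetric system, every $f\in\cH$ satisfies
\[
\|f\|^2-\|Mf\|^2\ge c_0\max\big\{\min\{\Gamma,1\}\,\|f\|^2,\ \|f-Ef\|^2\big\}.
\]
\end{lemma}
\begin{proof}
For $0\le n\le m$ define
\[
\Psi_n(f)=\langle\Pi_nf,\varphi_n\Pi_nf\rangle+\tfrac1{44}\|f-\Pi_nf\|^2 .
\]
Let $n\ge1$ and write $f=f'+f''$ with $f'=\Pi_{n-1}f$. Since $\Pi_n\Pi_{n-1}=\Pi_n$ and $B_n$ commutes with $\Pi_{n-1}$,
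\begin{align*}
\Psi_n(f)&=\Psi_n(f')+\tfrac1{44}\|f''\|^2,\\
\Psi_{n-1}(B_nf)&=\langle B_nf',\varphi_{n-1}B_nf'\rangle+\tfrac1{44}\|B_nf''\|^2 .
\end{align*}
The loss $\|f\|^2-\|B_nf\|^2$ is the sum of the nonnegative losses of $f'$ and $f''$. Applying Lemma \ref{lestep} to $f'$ gives
\[
\Psi_n(f)-\Psi_{n-1}(B_nf)\le21\big(\|f\|^2-\|B_nf\|^2\big).
\]
We sum these inequalities along the sweep. As $\Psi_0=0$, the result is
\begin{equation}\label{psi}
\Psi_m(f)\le21\big(\|f\|^2-\|Mf\|^2\big).
\end{equation}

Let $g=\Pi_mf$. Since $D_m\succeq\Gamma\,\Id$, we have $\langle g,\varphi_mg\rangle\ge\frac1{11}\min\{\Gamma,1\}\|g\|^2$. Thus $\Psi_m(f)\ge\frac1{44}\min\{\Gamma,1\}\|f\|^2$. Moreover, by \eqref{ES},
\begin{align*}
\langle g,\varphi_mg\rangle&=\min_{q\in\cH}\big\{\|g-q\|^2+t\,\cE(q)\big\}\\
&\ge\inf_{q\in\cH}\big\{\|(\Id-E)(g-q)\|^2+t\|(\Id-E)q\|^2\big\}\ge\tfrac1{11}\|g-Eg\|^2 .
\end{align*}
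Since $Ef=Eg$ and $\|f-Ef\|^2=\|g-Eg\|^2+\|f-g\|^2$, this gives $\Psi_m(f)\ge\frac1{44}\|f-Ef\|^2$. Both claims now follow from \eqref{psi}.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thmain}
Let $\{x^k\}$ be generated by Algorithm {\rm2}, for any sampling law and any $m\ge1$.
\begin{enumerate}
\item[\rm(i)] For all $x^0\in V$ and $k\ge0$,
\[
\E\|x^k-x^\dag\|^2\le2\sqrt r\,\exp\Big(-\frac{k}{2000}\min\Big\{\gamma_m,\frac1m\Big\}\Big)\|x^0-x^\dag\|^2 .
\]
\item[\rm(ii)] There are absolute constants $c,C>0$ with the following property. If $m\gamma_m\le c$, then there is $x^0\in V\setminus\{x^\dag\}$ such that, for all $k\ge0$,
\[
\E\|x^k-x^\dag\|^2\ge\tfrac12\exp(-C\gamma_mk)\,\|x^0-x^\dag\|^2 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The claim is trivial for $k<m$. Otherwise let $j=\lfloor k/m\rfloor-1\ge k/m-2$. We have $\|X_m\|\le\|e^0\|^2$. Lemmas \ref{lerec} and \ref{lesweep}, applied to the system \eqref{second}, give
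\[
\E\|e^k\|^2\le\E\tr X_{(j+1)m}\le\sqrt r\,\|M^jX_m\|\le\sqrt r\,\big(1-c_0\min\{m\gamma_m,1\}\big)^{j/2}\|e^0\|^2 .
\]
The claim follows because $c_0/2\ge1/2000$ and $\exp(c_0)\le2$.

(ii) We work in the system \eqref{basic}, where $\Gamma=m\gamma_m$. Put $C_1=2+16/c_0$ and $c=c_0/(4C_1)$, and assume $\Gamma\le c$. We shall find a real point of the spectrum of $M$ close to $1$.

Let $\rho$ be the permutation $i\mapsto m+1-i$, and let $\cH_\pm$ be its eigenspaces in $\cH$ for the eigenvalues $\pm1$. Then $\rho M\rho=M^*$. Hence the blocks of $M$ with respect to $\cH_+\oplus\cH_-$ satisfy
\[
M_{++}^*=M_{++},\qquad M_{--}^*=M_{--},\qquad M_{+-}=-M_{-+}^* .
\]
For $w\in\cH_-$ we have $Ew=0$. By Lemma \ref{lesweep}, it follows that $M_{--}\preceq(1-c_0/2)\Id$. By \eqref{ES}, it also follows that $\cE(w)\ge\|w\|^2$. Since $D_m$ commutes with $\rho$ and $\Gamma<1$, the infimum defining $\Gamma$ may be taken over $\cH_+$.

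Let $\Omega=[1-C_1\Gamma,1]\subseteq[1-c_0/4,1]$. For $\theta\in\Omega$ define a self-adjoint operator on $\cH_+$ by
\[
S(\theta)=M_{++}-M_{-+}^*(\theta-M_{--})^{-1}M_{-+}.
\]
Here $0\preceq(\theta-M_{--})^{-1}\preceq(4/c_0)\Id$, so $S(\theta)\preceq\Id$. For a unit vector $f\in\cH_+$, the vector $M_{-+}f$ is the $\cH_-$ component of $Mf-f$. Lemma \ref{leunion} therefore gives
\[
\langle f,S(\theta)f\rangle\ge1-2\cE(f)-\frac{16}{c_0}\cE(f)=1-C_1\cE(f).
\]
Thus $\theta\mapsto\max\operatorname{spec}S(\theta)$ is a continuous map of $\Omega$ into itself. Let $\theta$ be a fixed point, and choose unit vectors $y_l\in\cH_+$ with $(S(\theta)-\theta)y_l\to0$. Normalizing $y_l+(\theta-M_{--})^{-1}M_{-+}y_l$, we obtain unit vectors $w_l\in\cH$ with $Mw_l-\theta w_l\to0$.

Pass to a subsequence along which $Ew_l\to v\in V$. Lemma \ref{lesweep} gives
\[
c_0(1-\|v\|^2)\le1-\theta^2\le2C_1\Gamma\le c_0/2,
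\]
so $\|v\|^2\ge1/2$. Take $e^0=v$. Since $(M^*)^j\rho=\rho M^j$,
\[
\langle\rho w_l,F_{(j+1)m}\rangle=\langle\rho M^jw_l,Qv\rangle\longrightarrow\theta^j\|v\|^2 .
\]
With $j=\lfloor k/m\rfloor$, we conclude that
\[
\E\|e^k\|^2\ge\E\|e^{(j+1)m}\|^2\ge\|F_{(j+1)m}\|^2\ge\theta^{2j}\|v\|^4\ge\tfrac12\theta^{2k/m}\|e^0\|^2 .
\]
Finally $\theta\ge\exp(-2C_1m\gamma_m)$, so the claim holds with $C=4C_1$.
\end{proof}

The variational form of $\gamma_m$ makes comparisons easy.

\begin{theorem}\label{thcomp}
For $1\le s\le m$ we have $\mu_s/s\le\gamma_s\le\gamma_m$. If $\mu_m<1$, then also $\gamma_m\le\mu_m$. In particular, Algorithm {\rm2} satisfies
\[
\E\|x^k-x^\dag\|^2\le2\sqrt r\,\exp\Big(-\frac{\mu_m\,k}{2000\,m}\Big)\|x^0-x^\dag\|^2 .
\]
\end{theorem}
\begin{proof}
Let $f$ be admissible in \eqref{gamma} and put $v=Ef$. Then
\[
\|v\|^2=\langle Qv,f\rangle\le\sqrt{1-\mu_m}\,\|v\|\,\|f\| .
\]
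By \eqref{ES}, $\cE(f)\ge\|f\|^2-\|v\|^2\ge\mu_m\|f\|^2$. Hence $\gamma_m\ge\mu_m/m$, and the same holds with $s$ in place of $m$.

Let $U\subseteq[m]$ have $s$ elements. If the arguments outside $U$ are frozen, $f$ becomes a function of $s$ rows that is orthogonal to each of them. Thus $\sum_{i\in U}\|\Delta_if\|^2\ge s\gamma_s\|f\|^2$. Averaging over $U$ gives $\gamma_m\ge\gamma_s$.

Next let $v$ be a unit eigenvector for $\mu_m<1$ and take $f=Qv$. Then $\|f\|^2=1-\mu_m$ and $\|\Delta_if\|^2\le\|f-Ef\|^2=\mu_m(1-\mu_m)$. Hence $\gamma_m\le\mu_m$. The last claim follows from Theorem \ref{thmain}(i), because $\mu_m\le1$.
\end{proof}

\begin{remark}
(i) For orthonormal rows sampled uniformly, with $r\ge2$, we have $\gamma_m=\mu_1=1/r$ for all $m$. To see this, take $f$ to be the first row of $A$ if that row is absent from the window, and zero otherwise. So the lower bound $\gamma_m\ge\mu_m/m$ cannot be improved in general. Section 5 shows that the upper bound $\gamma_m\le\mu_m$ can be attained up to a factor of order $\ln m$.

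(ii) Suppose each new row overwrites a uniformly random slot instead of the oldest one. The proof of Lemma \ref{lerec} then gives $X_k=(\Id-D_m/m)X_{k-1}$. Hence, for finite $\gamma_m$ and $k\ge m$,
\[
\E\|e^k\|^2\le\sqrt r\,(1-\gamma_m)^{k-m}\|e^0\|^2 .
\]
This variant is easy to analyze because its window is a reversible Markov chain; the argument is that of the hitting estimate for expander walks \cite{AKS}. The window of Algorithm 2 is not reversible, which is why Lemma \ref{lestep} is needed.
\end{remark}

In practice the projection is often relaxed and regularized. Let $0<\omega\le1$ and $\delta\ge0$. Let $Z_k$ be the $m\times J$ matrix of the last $m$ rows and $\mathbf b_k$ the corresponding right-hand side. Set $x^0=\cdots=x^{m-1}$ and, for $k\ge m$,
\begin{equation}\label{reg}
x^k=x^{k-1}-\omega Z_k^\top(Z_kZ_k^\top+\delta\,\Id)^+(Z_kx^{k-1}-\mathbf b_k).
\end{equation}

\begin{theorem}\label{threg}
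Let $\mu$ be the smallest eigenvalue of $\omega\,\E[Z_m^\top(Z_mZ_m^\top+\delta\,\Id)^+Z_m]$ on $V$. Then the iteration \eqref{reg} satisfies
\[
\E\|x^k-x^\dag\|^2\le2\sqrt r\,\exp\Big(-\frac{\mu\,k}{2000\,m}\Big)\|x^0-x^\dag\|^2 .
\]
\end{theorem}
\begin{proof}
We have $e^k=K(\mathbf s^k)e^{k-1}$, where $K$ is a symmetric function of the rows, $0\preceq K\preceq\Id$ and $\|\E K\|=1-\mu$. On $\cL_0=L^2(\nu^m;{\rm End}\,V)$ the map $\cK X=KXK$ is a positive contraction that commutes with $S_m$. As in Lemma \ref{lerec}, $X_k=\cK E_iX_{k-1}$. Thus $X_k=\cK^{1/2}Y_k$, where
\[
Y_m=\cK^{1/2}\big(e^0(e^0)^\top\big),\qquad Y_k=\cK^{1/2}E_i\cK^{1/2}Y_{k-1}.
\]
Take $\cL=\cL_0\oplus\cL_0$ and $\Delta_i=(\Id-E_i)\oplus\Id$. Let $\cH$ be the image of the isometry $Y\mapsto(\cK^{1/2}Y,(\Id-\cK)^{1/2}Y)$. This is a symmetric system, and under the isometry $B_i=\cK^{1/2}E_i\cK^{1/2}$.

Let $E_0$ be the expectation on $\cL_0$. By \eqref{ES}, $D_m\succeq\Id-\cK^{1/2}E_0\cK^{1/2}$. For a constant matrix $X$,
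\[
\E\tr(X^\top KXK)\le\E\tr(X^\top KX)\le(1-\mu)\|X\|_F^2 .
\]
Hence $\|\cK^{1/2}E_0\cK^{1/2}\|=\|E_0\cK E_0\|\le1-\mu$, and so $\Gamma\ge\mu$. Since $\|X_k\|\le\|Y_k\|$ and $\|e^k\|$ is nonincreasing, we can conclude as in Theorem \ref{thmain}(i).
\end{proof}

\section{Inertial Kaczmarz algorithm with Gaussian sampling}

In this section $a_k\sim N(0,A^\top A)$. Let $\lambda_1\ge\cdots\ge\lambda_r>0$ be the nonzero eigenvalues of $A^\top A$, and for $2\le m\le r$ put
\[
\tau_m=\lambda_m+\lambda_{m+1}+\cdots+\lambda_r .
\]
Any $m$ rows have a linear combination in which $m-1$ prescribed coordinates cancel. We shall use this combination to bound $\gamma_m$. The gain over the block method comes from the following lemma, which shows that its coefficients decorrelate after only a few rows are replaced.

\begin{lemma}\label{lenull}
Let $G$ and $G'$ be standard Gaussian $m\times(m-1)$ matrices that share their first $n=m-s$ rows and are otherwise independent. Let $c,c'\in\R^m$ be unit vectors with $c^\top G=0$ and $c'^\top G'=0$, and put $\varrho_s=\sum_{i\le n}c_ic_i'$. Then
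\[
\E\varrho_s^2\le\frac1{s-2}\quad(3\le s\le m-1),\qquad\text{and}\qquad\sum_{s=0}^{m-1}\E\varrho_s^2\le4+\ln m .
\]
\end{lemma}
\begin{proof}
Since $\varrho_s^2\le1$, the second claim follows from the first. Let $G_1$ consist of the shared rows and $G_2$ of the other rows of $G$, and put $W=G_1G_1^\top$. The kernel of $G_1$ has dimension $s-1$. Let $u\in\R^s$ be a unit vector orthogonal to $G_2(\ker G_1)$, chosen as a function of $G_1$ and of the restriction of $G_2$ to $\ker G_1$. Up to sign,
\[
c=\frac{(y,u)}{\sqrt{1+\|y\|^2}},\qquad y=-W^{-1}G_1G_2^\top u .
\]
Given $G_1$, the restriction of $G_2$ to $(\ker G_1)^\perp$ is independent of $u$. Hence $y\sim N(0,W^{-1})$. In the same way $G'$ yields a conditionally independent copy $y'$.

The matrix $W$ is Wishart, with density proportional to $(\det W)^{(m-n-2)/2}\exp(-\frac12\tr W)$. We integrate it out using the Wishart integral $\int(\det W)^{(m-n)/2}\exp(-\frac12\tr\Theta W)\,dW\propto(\det\Theta)^{-(m+1)/2}$, valid for $\Theta\succ0$. The density of $(y,y')$ is therefore proportional to $\det(\Id+yy^\top+y'y'^\top)^{-(m+1)/2}$. With $z=(\Id+yy^\top)^{-1/2}y'$, the density of $(y,z)$ is proportional to
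\[
(1+\|y\|^2)^{-m/2}(1+\|z\|^2)^{-(m+1)/2}.
\]
These are multivariate Student densities. Thus $(y,z)$ has the law of $(\zeta/\chi_s,\ \zeta'/\chi_{s+1})$, where $\zeta,\zeta'$ are standard Gaussian in $\R^n$, $\chi_s,\chi_{s+1}$ are chi variables with the indicated degrees of freedom, and all four are independent.

Finally, $\langle y,y'\rangle^2=(1+\|y\|^2)\langle y,z\rangle^2$ and $\|y'\|\ge\|z\|$. Hence
\[
\E\varrho_s^2\le\E\frac{\langle y,z\rangle^2}{1+\|z\|^2}=\E\|y\|^2\cdot\E\frac{(\zeta'_1)^2}{\chi_{s+1}^2+\|\zeta'\|^2}=\frac{n}{s-2}\cdot\frac1{m+1}\le\frac1{s-2}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thgauss}
For Gaussian sampling, any matrix $A$ and $2\le m\le r$, we have $\gamma_m\ge1/T_m$, where
\[
T_m=m+4(4+\ln m)\frac{\tau_m}{\lambda_r}.
\]
Consequently, Algorithm {\rm2} satisfies
\[
\E\|x^k-x^\dag\|^2\le2\sqrt r\,\exp\Big(-\frac{k}{2000\,T_m}\Big)\|x^0-x^\dag\|^2 .
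\]
\end{theorem}
\begin{proof}
We use coordinates in an orthonormal eigenbasis $v_1,\ldots,v_r$ of $A^\top A$ on $V$. We first prove that, for every admissible $f$ and every $j\le r$,
\begin{equation}\label{coord}
\langle Ef,v_j\rangle^2\le\Lambda\,\cE(f),\qquad \Lambda=\frac{4(4+\ln m)}{m}\,\frac{\tau_m}{\lambda_r}.
\end{equation}

Let $\mathcal J=[m-1]$ if $j\ge m$, and $\mathcal J=[m]\setminus\{j\}$ if $j<m$. Put $\tau=\sum_{l\notin\mathcal J}\lambda_l$. In both cases $\tau/\lambda_j\le\tau_m/\lambda_r$. For $j<m$ this holds because $\tau/\lambda_j=1+(\tau_m-\lambda_m)/\lambda_j\le\tau_m/\lambda_m$.

Let $c\in\R^m$ be a unit vector, depending only on the $\mathcal J$-coordinates of the rows, such that the $\mathcal J$-coordinates of $w=\sum_ic_ia_i$ vanish. It is almost surely unique up to sign. Given $c$, the other coordinates $w_l$ are independent $N(0,\lambda_l)$ variables. Define
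\[
Y=\lambda_j^{-1}w_j\,w .
\]
This is a symmetric function of the rows. It satisfies $EY=v_j$ and takes values in their span, so it is pointwise orthogonal to $f$. Using the Hoeffding decomposition,
\begin{equation}\label{dual}
\langle Ef,v_j\rangle^2=\Big(\sum_{U\ne\emptyset}\langle Y^U,f^U\rangle\Big)^2\le\cE(f)\sum_{d=1}^m\frac{y_d}{d},\qquad y_d=\sum_{|U|=d}\|Y^U\|^2 .
\end{equation}

For $0\le s<m$ put $C_s=\E\|\E[Y\mid a_1,\ldots,a_{m-s}]-v_j\|^2$. By symmetry, $C_s=\sum_{d\ge1}y_d\binom{m-s}{d}/\binom md$. Since $\sum_{s}\binom{m-s}{d}=\binom{m+1}{d+1}$,
\begin{equation}\label{sumC}
\sum_{s=0}^{m-1}C_s=\sum_{d=1}^my_d\,\frac{m+1}{d+1}\ge\frac m2\sum_{d=1}^m\frac{y_d}{d}.
\end{equation}
To compute $C_s$, resample the last $s$ rows, and let $c',w',Y'$ be the resulting quantities. Then $C_s=\E\langle Y,Y'\rangle-1$. Condition on all $\mathcal J$-coordinates. The pairs $(w_l,w_l')$, $l\notin\mathcal J$, are then independent and Gaussian, with variances $\lambda_l$ and correlation $\varrho_s=\sum_{i\le m-s}c_ic_i'$. Therefore
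\[
C_s=\E\Big[\sum_{l\notin\mathcal J\cup\{j\}}\varrho_s^2\frac{\lambda_l}{\lambda_j}+1+2\varrho_s^2\Big]-1=\Big(\frac{\tau}{\lambda_j}+1\Big)\E\varrho_s^2\le\frac{2\tau_m}{\lambda_r}\,\E\varrho_s^2 .
\]
Rescaling the $\mathcal J$-coordinates does not change $c$ or $c'$, so Lemma \ref{lenull} applies. Together with \eqref{dual} and \eqref{sumC}, it proves \eqref{coord}.

We now sum \eqref{coord} over $j$ without losing a factor $r$. For $\epsilon\in\{\pm1\}^r$ let $O_\epsilon=\operatorname{diag}(\epsilon)$. The maps
\[
f\mapsto O_\epsilon f(O_\epsilon a_1,\ldots,O_\epsilon a_m)
\]
form an orthogonal representation of $\{\pm1\}^r$ that preserves $\cH$ and commutes with each $E_i$. Let $f_j$ be the component of $f$ for the character $\epsilon\mapsto\epsilon_j$. Then $f_j\in\cH$, $Ef_j=\langle Ef,v_j\rangle v_j$ and $\sum_j\cE(f_j)\le\cE(f)$. Applying \eqref{coord} to each $f_j$ gives $\|Ef\|^2\le\Lambda\,\cE(f)$.

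By \eqref{ES}, it follows that $\|f\|^2\le(1+\Lambda)\cE(f)$. Hence $\gamma_m\ge1/(m+m\Lambda)=1/T_m$. Since $T_m\ge m$, the error estimate follows from Theorem \ref{thmain}(i).
\end{proof}

\begin{remark}
The ratio $\lambda_r/\tau_m$ is the Strohmer--Vershynin rate of the matrix obtained from $A$ by deleting its $m-1$ leading singular triples. Algorithm 2 attains this rate up to $O(\ln m)$ whenever $\tau_m/\lambda_r\ge m$. It does so while storing only $m-1$ previous rows, without oversampling and without computing a singular vector.
\end{remark}

\section{An example with several coherent directions}

The following systems have $m-1$ dominant directions. For $m=2$ they are coherent in the usual sense: most rows are nearly parallel to one vector.

\begin{theorem}\label{thex}
Let $m\ge2$, $N\ge\max\{m,4\}$ and $L>1$. Suppose the nonzero eigenvalues of $A^\top A$ are $L$, with multiplicity $m-1$, and $1$, with multiplicity $N$. Use Gaussian sampling.
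\begin{enumerate}
\item[\rm(i)] For every $L$, Algorithm {\rm2} satisfies
\[
\E\|x^k-x^\dag\|^2\le2\sqrt r\,\exp\Big(-\frac{k}{2000\,(17+4\ln m)N}\Big)\|x^0-x^\dag\|^2 .
\]
\item[\rm(ii)] If $L$ is large enough, then for every block size $s\le m$ there is $z^0\neq x^\dag$ such that, after $k=js$ rows, Algorithm {\rm1} satisfies
\[
\E\|z^j-x^\dag\|^2\ge\exp\Big(-\frac{8k}{mN}\Big)\|z^0-x^\dag\|^2 .
\]
\item[\rm(iii)] If $x^0-x^\dag$ is an eigenvector for the eigenvalue $1$, then every algorithm with $x^k\in x^0+\spn\{a_1,\ldots,a_k\}$ satisfies $\E\|x^k-x^\dag\|^2\ge(1-k/N)\|x^0-x^\dag\|^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Apply Theorem \ref{thgauss} with $\tau_m=N\ge m$ and $\lambda_r=1$.

(ii) Write $a_i=(\sqrt L\,g_i,h_i)$, with $g_i\in\R^{m-1}$ and $h_i\in\R^N$ standard Gaussian, and let $L\to\infty$. For $s<m$, the span of $s$ rows converges almost surely to a subspace of $\R^{m-1}\times\{0\}$. For $s=m$ it converges to the sum of $\R^{m-1}\times\{0\}$ and the line through $(0,\sum_ic_ih_i)$, where $\sum_ic_ig_i=0$. This line is uniformly distributed in $\{0\}\times\R^N$.

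By bounded convergence, $\langle v_r,(\Id-\E Q)v_r\rangle$ tends to $0$ for $s<m$ and to $1/N$ for $s=m$. Hence, for large $L$ and all $s\le m$, we have $\mu_s/s\le2/(mN)$ and $\mu_s\le1/2$. Now apply Theorem \ref{thblock} and the inequality $1-\mu_s\ge\exp(-2\mu_s)$.

(iii) The expected projection onto $\spn\{a_1,\ldots,a_k\}$ has trace at most $k$. By rotational invariance, its compression to the eigenspace of $1$ is a multiple of the identity. That multiple is at most $k/N$.
\end{proof}

Thus, with the same storage and the same order of work per row, the rate of the sliding window exceeds that of the block method by a factor of order $m/\ln m$. By (iii), the number of rows that it needs to halve the squared error is optimal on these systems up to logarithmic factors in $m$ and $r$.

\section{Some concluding remarks}

We have shown that the rate of optimal inertia along the last $m-1$ rows is governed by the Poincar\'e constant $\gamma_m$. Up to an absolute constant, this rate is never worse than the block rate $\mu_m/m$, and for Gaussian sampling it can be better by a factor of order $m/\ln m$.

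Several questions remain. We have not optimized the constant $2000$, so the comparisons above concern orders of magnitude. We do not know whether the prefactor $\sqrt r$ can be removed, and we have not shown that the factor $\ln m$ in Theorem \ref{thgauss} is necessary. When $m\gamma_m$ is large, Theorem \ref{thmain} gives only a constant contraction per $m$ rows. Finally, the proof uses independent rows, so it does not cover greedy selection as in \cite{SHZX} or the shift-structured rows of adaptive filters.

\end{document}
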